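# Adam over Compressed Weights Tracks Preconditioned SGD: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized and sparse models are commonly trained by evaluating gradients at compressed weights and applying Adam updates to an uncompressed copy. Panferov et al. (2025) support their scaling law for such models with a non-convex convergence theorem, in which the cost of compression is the parameter count times the average compression error. We give a short, self-contained proof of this theorem, with the same assumptions, step-size and explicit constants. Our main observation is that, on every sample path, the iterates stay within $O(\eta)$ of an auxiliary sequence that has no momentum and whose preconditioner is fixed before each gradient is drawn. One telescoping identity proves this, and the usual descent argument for SGD does the rest. The proof also reduces the remainder from $O(N^{3/2}/T)$ to an explicit $O(N/T)$.

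## 1 Introduction

Training over compressed representations usually combines Adam [2] with the straight-through estimator (STE) [4]. Panferov et al. [1] observe that the resulting loss follows a scaling law governed by the compression error of the representation. Their Theorem 1 gives theoretical support for this law. It bounds the gradient norm at the compressed iterates of Adam with AMSGrad normalization [3], for an arbitrary compressor.

Three features separate this algorithm from SGD. It uses momentum, its preconditioner depends on the current stochastic gradient, and its gradients are evaluated away from the point being updated. Much of the original proof is spent on the interactions between these features.

**Contributions.** We address two questions.

**Q1: Can the three features be handled at once?** We show that each amounts to a displacement of the point where the gradient is evaluated. Momentum and adaptivity together displace it by $O(\eta)$ per coordinate, however long training lasts. Compression displaces it by the compression error. What remains is an analysis of SGD with a displaced gradient.

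**Q2: Does the shorter argument lose anything?** It does not. We recover the theorem for every dimension, horizon and compressor, and for all $\beta_1,\beta_2\in(0,1)$. The explicit dependence on the parameter count $N$ improves by a factor of order $\sqrt N$ in each of the three terms.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the semidefinite order. Squares and maxima of vectors are taken coordinatewise. The only consequence of $L$-smoothness that we need, beyond its definition, is the standard inequality
$$
f(y')\le f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac L2\|y'-y\|^2. \tag{1}
$$

**Prior Proofs.** Write the update as $\theta_{t+1}=\theta_t-\eta\Gamma_tm_t$, where $m_t$ is a moving average of the stochastic gradients $g_t$ and $\Gamma_t$ is the diagonal preconditioner. As in [5, 6], the proof in [1] applies (1) to $x_t=\theta_t+\frac{\beta_1}{1-\beta_1}(\theta_t-\theta_{t-1})$, which satisfies
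$$
x_{t+1}=x_t-\eta\Gamma_tg_t+\frac{\eta\beta_1}{1-\beta_1}(\Gamma_{t-1}-\Gamma_t)m_{t-1}.
$$
This step still contains momentum, and $\Gamma_t$ is still correlated with $g_t$. Both must therefore be corrected for inside the descent inequality.

**Our Approach.** We instead start from the recursion that we would like to analyze:
$$
y_1=\theta_1,\qquad y_{t+1}=y_t-\eta\,\Gamma_{t-1}g_t. \tag{2}
$$
Here $g_t$ and $\Gamma_{t-1}$ come from the actual run, so the algorithm is unchanged. The step in (2) needs no correction. We only have to check that $y_t$ does not drift away from $\theta_t$.

## 3 Theoretical Analysis

We work in the setting of [1]. Fix a compressor $\mathcal C:\mathbb R^N\to\mathbb R^N$, a starting point $\theta_1$, and parameters $\beta_1,\beta_2\in(0,1)$ and $\epsilon,\eta>0$. Set $m_0=v_0=\tilde v_0=0$. At step $t\ge1$, the algorithm draws a stochastic gradient $g_t$ at $\widehat\theta_t=\mathcal C(\theta_t)$ and computes
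$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \tilde v_t=\max(v_t,\tilde v_{t-1}),\\
\theta_{t+1}&=\theta_t-\eta\,\Gamma_tm_t,
\end{aligned}
$$
where $\Gamma_t=\operatorname{Diag}(\tilde v_t+\epsilon)^{-1/2}$ for $t\ge0$. Let $\mathcal F_t$ be the history just before $g_t$ is drawn. As in the proof in [1], unbiasedness is understood conditionally on this history.

**Assumption 1 (Smoothness and lower bound).** The loss $f:\mathbb R^N\to\mathbb R$ has an $L$-Lipschitz gradient, and $f\ge f^*$ for some $f^*\in\mathbb R$.

**Assumption 2 (Unbiased, bounded gradients).** For each $t$, we have $\mathbb E[g_t\mid\mathcal F_t]=\nabla f(\widehat\theta_t)$ and $\|g_t\|_\infty\le G_\infty$.

**Assumption 3 (Variance).** For each $t$, we have $\mathbb E\|g_t-\nabla f(\widehat\theta_t)\|^2\le\sigma^2$.

**Theorem 1 (Panferov et al. [1], Theorem 1).** *Suppose Assumptions 1–3 hold, and set*
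$$
C=2\sqrt{G_\infty^2+\epsilon/N},\qquad \eta_0=\frac{\epsilon(1-\beta_1)}{2LC\sqrt N},\qquad \eta=\min\Big(\eta_0,\frac1{\sqrt T}\Big).
$$
*If $\widehat\theta$ is drawn uniformly from $\widehat\theta_1,\dots,\widehat\theta_T$, then*
$$
\mathbb E\|\nabla f(\widehat\theta)\|^2\le \frac{CLG_\infty}{\sqrt\epsilon}\,\mathbb E\Big[\frac1T\sum_{t=1}^T\|\widehat\theta_t-\theta_t\|\Big]\,N+\frac{C\sqrt N}{\sqrt T}\Big(f(\theta_1)-f^*+\frac{L\sigma^2}{\epsilon}\Big)+O\Big(\frac{N^{3/2}}T\Big).
$$

**Discussion.** The complete proof is in Appendix A. It gives a stronger and fully explicit inequality. Put
$$
H=\sqrt{G_\infty^2+\epsilon},\qquad \Delta=f(\theta_1)-f^*,\qquad \delta_t=\|\widehat\theta_t-\theta_t\|,\qquad \bar\delta=\frac1T\sum_{t=1}^T\mathbb E\,\delta_t .
$$
Under the hypotheses of the theorem, we show that
$$
\mathbb E\|\nabla f(\widehat\theta)\|^2\le \frac{2HLG_\infty\sqrt N}{\sqrt\epsilon}\,\bar\delta+\frac{2H}{\sqrt T}\Big(\Delta+\frac{L\sigma^2}{2\epsilon}\Big)+\frac{KN}{T}, \tag{3}
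$$
where
$$
K=\frac{8H^2L\Delta}{(1-\beta_1)\epsilon}+\frac{2H^2L^2G_\infty^2}{(1-\beta_1)^2\epsilon^2}.
$$
Since $2H\le 2\sqrt{NG_\infty^2+\epsilon}=C\sqrt N$, inequality (3) implies Theorem 1 term by term. The constant $K$ involves only quantities that the $O(\cdot)$ in [1] also suppresses.

## 4 Findings

### 4.1 Finding 1: The Iterates Do Not Drift from the Auxiliary Sequence

A single step of $\theta_t$ can differ from the corresponding step of $y_t$ by order $\eta$, so one might expect the gap to grow with $t$. Lemma 1 in Appendix A shows that
$$
\|\theta_t-y_t\|_\infty\le\frac{\eta G_\infty}{(1-\beta_1)\sqrt\epsilon}\qquad\text{for all }t.
$$
Momentum only postpones the application of a gradient, so its effect telescopes. Each diagonal entry of the preconditioner only decreases, so its total movement is at most its initial value $1/\sqrt\epsilon$. Neither fact involves the loss, the compressor or any expectation.

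### 4.2 Finding 2: The SGD Descent Argument Suffices

Given Finding 1, momentum and preconditioner differences never enter the descent inequality. Table 1 shows which parts of the original argument disappear.

**Table 1.** Ingredients of the two proofs.

| | Proof in [1] | This proof |
|---|---|---|
| Supporting lemmas | Three | One |
| Terms in the descent inequality | Four, each split further | The two terms of SGD |
| Auxiliary sums to estimate | Squared momenta, preconditioner differences, and their squares | One telescoping sum |
| Corrections from $\Gamma_t$ to $\Gamma_{t-1}$ under an expectation | Two | None |
| Remainder | $O(N^{3/2}/T)$ | $KN/T$ |

The argument also avoids two steps of the original proof that need repair, which we describe in Appendix B.

## 5 Application: A Bound in Terms of Mean-Squared Error

The empirical law of [1] is parametrized by a mean-squared error. Its appendix obtains a bound of this form for SGD on quadratics with unbiased compression. Changing one line of our proof gives such a bound in the full setting of Theorem 1.

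**Corollary 1.** *Under the hypotheses of Theorem 1,*
$$
\mathbb E\|\nabla f(\widehat\theta)\|^2\le \frac{4H^2L^2}{\epsilon}\,\mathbb E\Big[\frac1T\sum_{t=1}^T\|\widehat\theta_t-\theta_t\|^2\Big]+\frac{2H}{\sqrt T}\Big(\Delta+\frac{L\sigma^2}{2\epsilon}\Big)+\frac{2KN}{T}.
$$

This is an AMSGrad counterpart of the SGD bound of Lin et al. [12].

## 6 Related Work

The closest simplification of the AMSGrad analysis is due to Alacaoglu et al. [7], who treat the uncompressed method. They dispense with the sequence $x_t$ of [5, 6] by expressing $g_t$ through $m_t$ and $m_{t-1}$ and telescoping inner products. Our lemma uses the same substitution, together with the telescoping of monotone preconditioners familiar from [3, 5, 6]. The difference is that we apply both to the iterates, before any inner product with a gradient is formed. The telescoping is then exact, and it removes the correlation between $\Gamma_t$ and $g_t$ together with the momentum. Défossez et al. [16] give a simple analysis of uncompressed Adam without the AMSGrad maximum, which leads to a different bound.

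Analyzing a nearby SGD-like sequence is the perturbed iterate method of Mania et al. [8], which is also the standard tool for error feedback [9, 10]. Absorbing error terms into a modified state is older still in stochastic approximation [15]. Our descent calculation follows this method and the non-convex SGD analysis of Ghadimi and Lan [11]. Li and Orabona [14] obtain conditional unbiasedness by delaying the adaptive step-size in the algorithm itself, whereas our delay occurs only in the analysis.

For compressed weights, Lin et al. [12] analyze straight-through SGD as SGD with a displaced gradient. Nikdan et al. [13] use a virtual sequence that absorbs both momentum and quantization error, in an analysis without adaptive preconditioning. Adaptive methods under quantization are studied, with other algorithms or assumptions, in [17, 18, 19].

Relative to these works, our contribution is the choice of the sequence (2) for AMSGrad, together with the uniform bound on its distance from the iterates. We are not aware of an earlier proof that uses this reduction.

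## 7 Discussion and Limitations

Theorem 1 follows from one deterministic identity and the standard SGD argument. Like the original theorem, our result relies on bounded stochastic gradients and on the AMSGrad maximum, and its constants deteriorate as $\epsilon\to0$. It is an upper bound on a gradient norm and does not establish the empirical scaling law. In particular, (3) shows that the linear factor $N$ in the compression term is not forced by the assumptions.

## Appendix Roadmap

- **Theoretical Support** (Appendix A) proves Theorem 1, its single supporting lemma, and Corollary 1.
- **Remarks on the Original Proof** (Appendix B) records two steps that our argument avoids. Nothing else depends on it.

## A Theoretical Support

**Proof of Theorem 1.** It suffices to prove (3), and we may assume $\bar\delta<\infty$. Write $h_t=\nabla f(\widehat\theta_t)$.

The vectors $m_t$ and $h_t$ are averages of vectors in $[-G_\infty,G_\infty]^N$, and $v_t$ is an average of vectors in $[0,G_\infty^2]^N$. Since $\tilde v_t$ is the running maximum of $v_t$, we have
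$$
\|m_t\|_\infty,\ \|h_t\|_\infty\le G_\infty,\qquad \tfrac1H I\preceq\Gamma_t\preceq\Gamma_{t-1}\preceq\tfrac1{\sqrt\epsilon}I. \tag{4}
$$
Also $C\le2H\le C\sqrt N$, so $\eta\le\eta_0\le\epsilon/(2LH)$.

Let $y_t$ be the sequence (2). Smoothness and Lemma 1 below give
$$
\|\nabla f(y_t)-h_t\|\le L(\delta_t+r),\qquad\text{where } r=\frac{\eta G_\infty\sqrt N}{(1-\beta_1)\sqrt\epsilon}. \tag{5}
$$

**One step.** Both $y_t$ and $\Gamma_{t-1}$ are $\mathcal F_t$-measurable, and Assumptions 2 and 3 give $\mathbb E\|g_t\|^2\le\mathbb E\|h_t\|^2+\sigma^2$. Applying (1) to the step (2) and taking expectations yields
$$
\begin{aligned}
\frac{\mathbb E[f(y_{t+1})-f(y_t)]}{\eta}
&\le-\mathbb E\langle\nabla f(y_t),\Gamma_{t-1}h_t\rangle+\frac{\eta L}{2\epsilon}\big(\mathbb E\|h_t\|^2+\sigma^2\big)\\
&\le-\frac{3}{4H}\,\mathbb E\|h_t\|^2+\frac{L}{\sqrt\epsilon}\,\mathbb E\big[(\delta_t+r)\|h_t\|\big]+\frac{\eta L\sigma^2}{2\epsilon}.
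\end{aligned} \tag{6}
$$
In the second line we replaced $\nabla f(y_t)$ by $h_t$ at the cost given by (5). We then used $\langle h_t,\Gamma_{t-1}h_t\rangle\ge\|h_t\|^2/H$ and $\eta L/(2\epsilon)\le1/(4H)$.

By $\|h_t\|\le G_\infty\sqrt N$ and Young's inequality,
$$
\frac L{\sqrt\epsilon}(\delta_t+r)\|h_t\|\le\frac{LG_\infty\sqrt N}{\sqrt\epsilon}\,\delta_t+\frac{\|h_t\|^2}{4H}+\frac{HL^2r^2}{\epsilon}. \tag{7}
$$

**Summing.** Insert (7) into (6) and average over $t=1,\dots,T$. Since $y_1=\theta_1$ and $f(y_{T+1})\ge f^*$,
$$
\frac1T\sum_{t=1}^T\mathbb E\|h_t\|^2\le2H\left(\frac{LG_\infty\sqrt N}{\sqrt\epsilon}\,\bar\delta+\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{2\epsilon}+\frac{HL^2r^2}{\epsilon}\right).
$$
The left side equals $\mathbb E\|\nabla f(\widehat\theta)\|^2$. The step-size satisfies $\eta\le\frac1{\sqrt T}$ and $\frac1{\eta T}\le\frac1{\sqrt T}+\frac1{\eta_0T}$. Substituting gives the first two terms of (3), with remainder
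$$
\frac{2H\Delta}{\eta_0T}+\frac{2H^2L^2r^2}{\epsilon}\le\frac{8H^2L\Delta}{(1-\beta_1)\epsilon}\cdot\frac{\sqrt N}T+\frac{2H^2L^2G_\infty^2}{(1-\beta_1)^2\epsilon^2}\cdot\frac NT\le\frac{KN}T.\qquad\blacksquare
$$

**Lemma 1 (Tracking).** *For every $t\ge1$,*
$$
\|\theta_t-y_t\|_\infty\le\frac{\eta G_\infty}{(1-\beta_1)\sqrt\epsilon}.
$$

**Proof.** The gap $\theta_s-y_s$ starts at zero and changes by $\eta(\Gamma_{s-1}g_s-\Gamma_sm_s)$ at step $s$. Substituting $(1-\beta_1)g_s=m_s-\beta_1m_{s-1}$ gives
$$
(1-\beta_1)(\Gamma_{s-1}g_s-\Gamma_sm_s)=(\Gamma_{s-1}-\Gamma_s)m_s+\beta_1(\Gamma_sm_s-\Gamma_{s-1}m_{s-1}).
$$
Summing over $s=1,\dots,t$ and using $m_0=0$, we obtain
$$
\theta_{t+1}-y_{t+1}=\frac{\eta}{1-\beta_1}\left[\sum_{s=1}^t(\Gamma_{s-1}-\Gamma_s)m_s+\beta_1\Gamma_tm_t\right].
$$
By (4), the matrices multiplying the momenta are diagonal and nonnegative. Their sum is $\Gamma_0-(1-\beta_1)\Gamma_t\preceq I/\sqrt\epsilon$. Since $\|m_s\|_\infty\le G_\infty$, every coordinate of the bracket has absolute value at most $G_\infty/\sqrt\epsilon$. $\blacksquare$

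**Proof of Corollary 1.** Replace (7) by
$$
\frac L{\sqrt\epsilon}(\delta_t+r)\|h_t\|\le\frac{\|h_t\|^2}{4H}+\frac{2HL^2}{\epsilon}(\delta_t^2+r^2),
$$
and sum as before. The term in $r^2$ doubles, so the remainder is at most $2KN/T$. $\blacksquare$

## B Remarks on the Original Proof

**Sums of operator norms.** Lemma 2 of [1] asserts that $\sum_t\|\Gamma_{t-1}-\Gamma_t\|_{\rm op}\le1/\sqrt\epsilon$. Its proof exchanges a sum over time with a maximum over coordinates, and the assertion can fail.

Take $f\equiv0$ and $T=N\ge3$, and choose $G_\infty$ so that $(1-\beta_2)G_\infty^2=3\epsilon$. Let $g_t=\pm G_\infty e_t$ with independent fair signs, where $e_t$ is the $t$-th basis vector. Assumptions 1–3 hold with $\sigma=G_\infty$. Step $t$ lowers the $t$-th diagonal entry of the preconditioner from $1/\sqrt\epsilon$ to $1/(2\sqrt\epsilon)$, so the sum equals $N/(2\sqrt\epsilon)$. Our Lemma 1 is unaffected, because it sums within each coordinate before taking a norm.

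**Gradients at uncompressed iterates.** The estimates of terms I and II in [1] apply the gradient bound to $\nabla f(\theta_t)$. Assumption 2 provides that bound for $\nabla f(\widehat\theta_t)$, which is the only true gradient to which we apply it.

Neither issue affects the validity of Theorem 1, as Appendix A shows.
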